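\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\gw}{\mathrm{w}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
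\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title[Optimal generalization bounds for classification]{Optimal dimension-free generalization bounds for binary linear classification under the 0-1 loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constant factors, the expected uniform generalization error of an arbitrary set of linear classifiers under the 0-1 loss.
The result holds for all sample sizes, dimensions and label distributions, provided that the inputs have a smooth potential and satisfy a log-Sobolev inequality.
For Gaussian inputs, we also determine the minimax excess risk of every such set, by showing that no learning algorithm improves on the generic chaining bound.
For norm-constrained classifiers, both rates are explicit in the eigenvalues of the input covariance, and the first is valid for all log-concave inputs.
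Applications include an optimal margin-free bound of order $(d^{\ast}/n)^{1/3}$, where $d^{\ast}$ is the effective rank, and the optimal bound in terms of Gaussian width for random hyperplane tessellations.
\end{abstract}

\maketitle

\section{Introduction}

Binary classification asks for a rule that predicts a label $Y\in\{\pm1\}$ from an input $X\in\R^{d}$, given $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.
We study linear rules $\sgn(\ip{\bw}{X}+b)$.
Let $X$ be centred with covariance $\Sigma\succ0$, and put $Z=\Sigma^{-1/2}X$.
After rescaling, a linear rule with $\bw\neq0$ is
\[
 f_{a,b}(Z)=\sgn(\ip{a}{Z}+b),\qquad a=\Sigma^{1/2}\bw/\|\Sigma^{1/2}\bw\|,
\]
so a constraint on the weights is described by a set of directions $A\subset\Sph$.
The population and empirical risks under the 0-1 loss are $\Risk(f)=\Pr(Y\ne f(Z))$ and $\Risk_n(f)=n^{-1}\sum_{i}\one\{Y_i\neq f(Z_i)\}$.
Two quantities describe the statistical difficulty of the problem. They are the \emph{uniform generalization error}
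\begin{equation}\label{eq:uge}
 \Delta_n(A)=\sup_{a\in A,\,b\in\R}\left|\Risk(f_{a,b})-\Risk_n(f_{a,b})\right|
\end{equation}
and the \emph{minimax excess risk}
\begin{equation}\label{eq:minimax}
 \calM_n(A)=\inf_{\hat f}\ \sup_{P_{Y|Z}}\ \Big(\E[\Risk(\hat f)]-\inf_{a\in A,\,b\in\R}\Risk(f_{a,b})\Big).
\end{equation}
In \eqref{eq:minimax} the input distribution is fixed, and $\hat f$ is any classifier computed from the data, linear or not.

For Lipschitz losses, there is a dimension-free theory of \eqref{eq:uge}.
The contraction principle bounds the expected error over a Euclidean ball by a multiple of $\sqrt{\tr(\Sigma)/n}$, and \citet{nakakita} shows that isoperimetry makes the error concentrate around its expectation.
For the 0-1 loss, concentration follows from McDiarmid's inequality, and the difficulty lies in the expectation.
As noted in Section 6.3 of that work, the usual estimates rely on the Vapnik--Chervonenkis (VC) dimension.
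They are vacuous for $d\ge n$, however fast the eigenvalues of $\Sigma$ decay.

In this work, we identify the quantities that replace the VC dimension in \eqref{eq:uge} and \eqref{eq:minimax}, for every set $A$.
For example, consider the classifiers with $\|\bw\|^2\le R^2\ip{\bw}{\Sigma\bw}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R^2\Sigma$, with $\mu_1\ge2$.
For all log-concave inputs and all label distributions, the sample size at which $\E\Delta_n$ falls to $\eps$ is, up to absolute constants,
\begin{equation}\label{eq:intro}
 \frac{1}{\eps^{2}}\Bigg(\sum_{j:\,\mu_j\ge\eps^2}\Big(\frac{\min\{\mu_j,1\}}{j}\Big)^{1/3}\Bigg)^{3/2}+\frac{1}{\eps^{3}}\sum_{j:\,\mu_j<\eps^2}\mu_j .
\end{equation}
For isotropic inputs, this is the classical $d/\eps^2$.
For Gaussian inputs, the first term alone determines the minimax rate, and the second is the additional cost of uniform convergence.

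\subsection{Main idea: L\'evy's Brownian motion at finite resolution}
Two classifiers whose directions are at distance $r$ disagree on a fraction of order $r$ of the inputs.
At large scales, the empirical process therefore resembles L\'evy's Brownian motion, whose increments have variance $r$.
At scales below the target accuracy $\eps$, only about $n\eps$ inputs near the decision boundary matter.
Their contribution is essentially linear in the direction, with increments of variance $r^2/\eps$.
We combine the two behaviours in one Gaussian field, with increment variance $\sqrt{r^2+\eps^2}-\eps$, and show that its supremum over $A$ determines $\E\Delta_n(A)$.

The lower bound on $\calM_n(A)$ needs a further idea.
Fano's inequality sees one scale at a time, whereas the supremum of a Gaussian field accumulates over scales.
We draw a random path in a tree of subsets of $A$ and plant a weak signal in the labels at many scales along the path.
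The classifier at the end of the path gains from all the signals.
However, a learner who detected a signal at a fine scale could use it to recover the coarser part of the path.
We prevent this in two ways: the steps of the path are subgaussian, and each signal is orthogonal to quadratic polynomials in the direction of its step.
The sum of the signals is then undetectable.

\subsection{Contributions}
Theorem \ref{thm:uniform} gives matching upper and lower bounds on $\E\Delta_n(A)$, and Theorem \ref{thm:minimax} does the same for $\calM_n(A)$ under Gaussian inputs.
Neither result has logarithmic gaps, a margin or noise condition, or a restriction on $n$ and $d$.
Proposition \ref{prop:ellipsoid} evaluates the two rates for norm-constrained classifiers.
Table \ref{tab:comparison} compares the uniform bound with earlier ones; the notation is defined in Section \ref{sec:notation}.

\begin{table}[ht]
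\centering\small
\begin{tabular}{lcc}\hline
Study & Sufficient sample size & Necessary for every $A$\\\hline
VC theory & $d/\eps^2$ & $\times$\\
\citet{kp} & $(1+\gw(A)^2)/\eps^4$ & $\times$\\
\citet{or} (no bias) & $\log N(A,\eps')/\eps^2+\gw_A(\eps')^2/\eps^3$ & $\times$\\
\citet{bm} & $\gamma_1(A)/\eps^2$, up to logarithms & $\times$\\
\textbf{This work} & $\sfU_A(\eps)/\eps^2$ & \checkmark\\\hline
\end{tabular}
\vskip 0.05in
\caption{Uniform convergence to accuracy $\eps$ under Gaussian inputs. Here $N$ is the covering number, $\eps'\asymp\eps/\sqrt{\log(1/\eps)}$, and $\gamma_1$ is Talagrand's functional.}
\label{tab:comparison}
\end{table}

\subsection{Literature review}
In the distribution-free theory originating with \citet{vc}, uniform convergence and agnostic learning have sample complexities of the same order; see \citet{kl} for recent refinements of uniform convergence for halfspaces.
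For a fixed input distribution, \citet{bi} characterize learnability by covering numbers, with a gap polynomial in $1/\eps$.
Sharper minimax bounds are known under entropy and noise conditions \citep{mn}.
\citet{sst} give two-sided bounds in terms of the spectrum of $\Sigma$ for large-margin learning, where the benchmark is the margin loss.

The closest work to Theorem \ref{thm:uniform} concerns Gaussian inputs without labels.
\citet{pv} show that $\eps^{-6}\gw(A)^2$ random hyperplanes tessellate $A$ with accuracy $\eps$.
\citet{or} reduce the exponent to $4$ and introduce the local width term in Table \ref{tab:comparison}.
\citet{dms} and \citet{ds} show, for shifted and unshifted hyperplanes respectively, that a term of order $\eps^{-3}$ can be necessary.
\citet{bl} relate tessellations to the Gaussian process indexed by hemispheres, which is comparable to our field at $\eps=0$.
\citet{bm} prove a uniform Dvoretzky--Kiefer--Wolfowitz inequality in terms of $\gamma_1(A)$, which also tracks the dependence on the bias.
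Our upper bound follows \citet{or} and \citet{dms} in splitting $A$ into a net and local pieces; the new point is to treat both parts without loss.

We rely throughout on generic chaining \citep{talagrand}.
The proof of Theorem \ref{thm:minimax} uses the second moment method \citep{is}.
Hiding a direction by matching low moments is familiar from statistical query bounds \citep{dks} and spiked tensor models \citep{mrz}.
The selection of a concentrated measure by a variational problem is in the spirit of \citet{austin}.
We know of no earlier minimax lower bound for classification that matches generic chaining for arbitrary sets of directions.

\subsection{Paper organization}
Section \ref{sec:notation} defines two complexity parameters, and Section \ref{sec:fundamental} gives their basic properties.
Section \ref{sec:main} states the main theorems.
Section \ref{sec:appl} contains applications, Section \ref{sec:discussion} discusses the assumptions, and Section \ref{sec:concluding} concludes.
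The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}
Throughout, $d\ge2$, the set $A\subset\Sph$ is non-empty, and $\sgn(0)=1$.
Suprema of random processes are taken over countable dense index sets.
The closed Euclidean ball is $\Ball(a,r)$.
A set is \emph{$\eps$-separated} if its distinct points are at distance at least $\eps$.
The positive constants $c,C$ may change from line to line. They depend only on the constant $K$ of Section \ref{sec:settings}, and are absolute where no assumption involving $K$ is made.
We write $x\asymp y$ if $cy\le x\le Cy$.

With $G\sim\mathcal N(0,I_d)$, the Gaussian width and the local Gaussian width are
\[
 \gw(T)=\E\sup_{v\in T}\ip{G}{v},\qquad \gw_A(\eps)=\sup_{a\in A}\gw(A\cap\Ball(a,\eps)).
\]
For $\eps\ge0$, let $(F^\eps_x)_{x\in\R^d}$ be the centred Gaussian field with $F_0^\eps=0$ and
\[
 \E(F^\eps_x-F^\eps_{x'})^2=\kappa_\eps(\|x-x'\|),\qquad \kappa_\eps(r)=\sqrt{r^2+\eps^2}-\eps .
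\]
It exists because $\kappa_\eps(r)=(4\pi)^{-1/2}\int_0^\infty(1-e^{-tr^2})e^{-t\eps^2}t^{-3/2}\,\mathrm dt$.
The field $F^0$ is L\'evy's Brownian motion.
We put $W_\eps(T)=\E\sup_{x\in T}F_x^\eps$.

\begin{definition}
For $\eps>0$, the \emph{uniform dimension} and the \emph{learning dimension} of $A$ are
\[
 \sfU_A(\eps)=1+W_\eps(A)^2,\qquad
 \sfL_A(\eps)=1+\sup\{W_0(A')^2: A'\subset A\text{ is $\eps$-separated}\}.
\]
With the convention $\inf\emptyset=1$, the associated rates are
\[
 u_n(A)=\inf\{\eps\in(0,1]:\sfU_A(\eps)\le n\eps^2\},\qquad
 l_n(A)=\inf\{\eps\in(0,1]:\sfL_A(\eps)\le n\eps^2\}.
\]
\end{definition}

By the majorizing measure theorem, both dimensions are determined up to constants by the distances between points of $A$.

\section{Fundamental results for the complexity parameters}\label{sec:fundamental}
\subsection{General sets}
The two dimensions differ by a local Gaussian width.

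\begin{lemma}\label{lem:basic}
The functions $\sfU_A$ and $\sfL_A$ are non-increasing, and $\eps\mapsto\eps\,\sfU_A(\eps)$ is non-decreasing. Moreover, for all $\eps>0$,
\[
 \sfU_A(\eps)\asymp\sfL_A(\eps)+\frac{\gw_A(\eps)^2}{\eps},\qquad
 \sfU_A(\eps)\le1+\min\Big\{W_0(A)^2,\frac{\gw(A)^2}{2\eps}\Big\}.
\]
\end{lemma}

\subsection{Norm-constrained classifiers}
The 0-1 loss does not see the scale of $(\bw,b)$, so a norm constraint is meaningful only relative to the variance of the score.
We therefore impose $\|\bw\|^2\le R^2\ip{\bw}{\Sigma\bw}$.
In an eigenbasis $e_1,\dots,e_d$ of $\Sigma$, the corresponding set of directions is
\[
 A_\mu=\Big\{a\in\Sph:\sum_{j}a_j^2/\mu_j\le1\Big\},
\]
where $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $R^2\Sigma$.
This set is empty if $\mu_1<1$, and we always assume $\mu_1\ge2$. Define
\[
 \sfd_1(\eps)=\Bigg(\sum_{j:\,\mu_j\ge\eps^2}\Big(\frac{\min\{\mu_j,1\}}{j}\Big)^{1/3}\Bigg)^{3/2},\qquad
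 \sfd_2(\eps)=\frac1\eps\sum_{j:\,\mu_j<\eps^2}\mu_j .
\]

\begin{proposition}\label{prop:ellipsoid}
For all $\eps\in(0,1]$,
\[
 \sfU_{A_\mu}(\eps)\asymp\sfd_1(\eps)+\sfd_2(\eps),\qquad
 c\,\sfL_{A_\mu}(4\eps)\le\sfd_1(\eps)\le C\,\sfL_{A_\mu}(\eps/800).
\]
\end{proposition}

\section{Two-sided bounds for the 0-1 loss}\label{sec:main}
\subsection{Basic settings}\label{sec:settings}
The conditional distribution of $Y$ given $Z$ is arbitrary.
We use the following assumptions on the whitened input $Z$, with a constant $K\ge1$.

\begin{assumption}[smoothness]\label{as:smooth}
$Z$ has a density $e^{-U}$, where $U:\R^d\to\R$ is such that $K\|z\|^2/2-U(z)$ is convex.
\end{assumption}

\begin{assumption}[Poincar\'e inequality]\label{as:pi}
$\mathrm{Var}(\varphi(Z))\le K\,\E\|\nabla\varphi(Z)\|^2$ for all locally Lipschitz $\varphi$.
\end{assumption}

\begin{assumption}[log-Sobolev inequality]\label{as:lsi}
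$\mathrm{Ent}(\varphi^2(Z))\le2K\,\E\|\nabla\varphi(Z)\|^2$ for all locally Lipschitz $\varphi$.
\end{assumption}

Assumption \ref{as:lsi} implies Assumption \ref{as:pi}.
All three hold if $K^{-1}I_d\preceq\nabla^2U\preceq KI_d$, and in particular with $K=1$ for Gaussian inputs of any covariance.
They do not require $U$ to be convex or even.
We use the two functional inequalities only through the subexponential and subgaussian tails that they give to linear forms \citep{bgl}.

\subsection{Uniform generalization errors}

\begin{theorem}[uniform generalization error]\label{thm:uniform}
The following statements hold for all $n\ge1$ and all label distributions.

(i) Under Assumptions \ref{as:smooth} and \ref{as:lsi}, every $A\subset\Sph$ satisfies
\[
 \E\Delta_n(A)\asymp u_n(A).
\]

(ii) If $Z$ is log-concave, or if Assumptions \ref{as:smooth} and \ref{as:pi} hold, then $\E\Delta_n(A_\mu)\asymp u_n(A_\mu)$.
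\end{theorem}

By Lemma \ref{lem:basic}, changing $\eps$ by a constant factor changes $\sfU_A(\eps)$ by at most that factor.
Hence, for $\eps\le c$, the bound $\E\Delta_n(A)\le\eps$ holds if $n\ge C\sfU_A(\eps)/\eps^2$ and fails if $n\le c\,\sfU_A(\eps)/\eps^2$.
Together with Proposition \ref{prop:ellipsoid}, this gives \eqref{eq:intro}.
A two-sided high-probability bound follows from McDiarmid's inequality, by which $|\Delta_n-\E\Delta_n|\le\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta$.

\subsection{Minimax excess risk}

\begin{theorem}[minimax excess risk]\label{thm:minimax}
The following statements hold for all $n\ge1$ and all $A\subset\Sph$.

(i) If $Z$ is log-concave, or if Assumptions \ref{as:smooth} and \ref{as:pi} hold, then $\calM_n(A)\le C\,l_n(A)$.

(ii) If $Z$ is Gaussian, then $\calM_n(A)\ge c\,l_n(A)$, and hence $\calM_n(A)\asymp l_n(A)$.
\end{theorem}

The upper bound is attained by empirical risk minimization over a finite net.
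The lower bound applies to all learners, including those that know the input distribution and return nonlinear classifiers.

\subsection{Comparison of the derived bounds}
By Lemma \ref{lem:basic}, the sample size for uniform convergence has order
\[
 \sfL_A(\eps)/\eps^2+\gw_A(\eps)^2/\eps^3 .
\]
The first term is needed for learning.
The second comes from perturbations of a classifier that barely change its population risk but can be aimed at the training points near its boundary.
Thus uniform convergence gives the minimax rate exactly when the second term does not dominate at the critical accuracy.

\section{Applications}\label{sec:appl}
\subsection{Effective rank and uniform law of large numbers}
The first application holds for all linear classifiers simultaneously. Put $d^\ast=\tr(\Sigma)/\|\Sigma\|_{\mathrm{op}}$.

\begin{corollary}[cube-root law]\label{cor:cube}
Under the conditions of Theorem \ref{thm:uniform}-(ii), for all $\delta\in(0,1]$, with probability at least $1-\delta$, every classifier $f=\sgn(\ip{\bw}{X}+b)$ with $\bw\ne0$ satisfies
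\[
 |\Risk(f)-\Risk_n(f)|\le C\left(\frac{\|\bw\|^2\tr(\Sigma)}{n\ip{\bw}{\Sigma\bw}}\right)^{1/3}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
Moreover, $c\min\{1,\sqrt{d^\ast/n}\}\le\E\Delta_n(A_\mu)\le C(\mu_1d^\ast/n)^{1/3}$.
\end{corollary}

For fixed $\mu_1$ and $K$, the condition $d^\ast/n\to0$ is therefore necessary and sufficient for the uniform law of large numbers under the 0-1 loss.

The exponent $1/3$ is optimal, even for learning.
Given $1\le t\le n$, take $\mu_1=2$ and $\lceil t^{1/3}n^{2/3}\rceil$ further eigenvalues equal to $\eps^2$, where $\eps=(t/n)^{1/3}$.
Then $d^\ast\asymp t$ and $\sfd_1(\eps)\asymp n\eps^2$, so $\calM_n(A_\mu)\asymp(d^\ast/n)^{1/3}$ for Gaussian inputs.

\subsection{Polynomially decaying eigenvalues}
The spectral formula exhibits two phase transitions.

\begin{corollary}\label{cor:poly}
Let $Z$ be Gaussian, $d\ge n\ge2$, and $\mu_j=2j^{-\gamma}$ with $\gamma>0$. With constants depending only on $\gamma$,
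\[
 \calM_n(A_\mu)\asymp
 \begin{cases}
 n^{-1/2},&\gamma>2,\\
 n^{-1/2}(\log n)^{3/4},&\gamma=2,\\
 n^{-\gamma/(\gamma+2)},&\gamma<2 .
 \end{cases}
\]
If $\gamma>1$, then $\E\Delta_n(A_\mu)$ has the same order. If $\gamma\le1$, then $\liminf_{d\to\infty}\E\Delta_n(A_\mu)\ge c$ for every $n$.
\end{corollary}

At $\gamma=2$, Sudakov's minoration gives $n^{-1/2}$ and Dudley's integral gives $n^{-1/2}\log n$. The minimax rate lies strictly between them.

\subsection{Random hyperplane tessellations}
We also obtain the optimal exponent in the problem of \citet{pv}.

\begin{corollary}\label{cor:tess}
Let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors, and let $\eps,\delta\in(0,1]$. Suppose that
\[
 n\ge C\big(\min\{\eps^{-3}\gw(A)^2,\ \eps^{-2}W_0(A)^2\}+\eps^{-2}\log(2/\delta)\big).
\]
Then, with probability at least $1-\delta$,
\[
 \sup_{a,a'\in A}\Big|\frac1n\sum_{i=1}^n\one\{f_{a,0}(Z_i)\ne f_{a',0}(Z_i)\}-\frac{\arccos\ip{a}{a'}}{\pi}\Big|\le\eps .
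\]
\end{corollary}

By the example of \citet{ds}, the power $\eps^{-3}$ cannot be improved.

\section{Discussion}\label{sec:discussion}
\subsection{The role of the assumptions}
Both assumptions in Theorem \ref{thm:uniform}-(i) are needed in some form.
To see this, fix $n$, let $d\to\infty$, and take
\[
 A=\{\sqrt{1-t^2}\,e_1+te_j:2\le j\le d\},\qquad \gw(A)\asymp t\sqrt{\log d}.
\]

First let the coordinates of $Z$ be independent and logistic, so that Assumptions \ref{as:smooth} and \ref{as:pi} hold, and put $t=(\log d)^{-3/4}$.
Then $u_n(A)\to n^{-1/2}$.
Given the first coordinates of the sample, each $j$ independently realizes a prescribed sign pattern with probability $e^{-O(1/t)}\gg1/d$.
The sample is thus shattered with probability tending to one, and $\liminf_d\E\Delta_n(A)\ge c$.
Hence a Poincar\'e inequality suffices for $A_\mu$ but not for general sets.

Next let $Z$ be uniform on a cube, so that Assumption \ref{as:lsi} holds, and put $t=(\log d)^{-1/4}$.
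Then $u_n(A)=1$ for large $d$.
With probability tending to one, all $a\in A$ order the sample in the same way, so $\limsup_d\E\Delta_n(A)\le Cn^{-1/2}$.
Hence smoothness cannot simply be dropped.

\subsection{Overparameterized regime}
Section 6.4 of \citet{nakakita} suggests that $\tr(\Sigma)\ll n$ gives uniform convergence of the 0-1 risk over the unit ball of weights.
This needs a restriction. If $d\ge n$, a vector of small norm fits any labels, so the gap is at least the Bayes risk.
Corollary \ref{cor:cube} supplies the restriction: the gap vanishes uniformly over the weights with $\ip{\bw}{\Sigma\bw}/\|\bw\|^2\gg\tr(\Sigma)/n$.

\section{Concluding remarks}\label{sec:concluding}
For linear classifiers with Gaussian inputs, the VC dimension splits into two scale-dependent quantities, $\sfU_A$ for uniform convergence and $\sfL_A$ for agnostic learning.
The first keeps its role for smooth log-Sobolev inputs and, in the norm-constrained case, for all log-concave inputs.

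Two questions remain open.
Our minimax lower bound uses Hermite expansions, and we do not know whether it holds for each fixed non-Gaussian distribution in Theorem \ref{thm:uniform}-(i).
We also do not know the analogue of $\sfU_A$ for general sets under a Poincar\'e inequality; by Section \ref{sec:discussion}, it must depend on more than the covariance of the inputs.

\appendix

\section{Proofs of the results in Section \ref{sec:fundamental}}
\subsection{Cited results}
We use symmetrization, contraction, Gaussian concentration and the Sudakov--Fernique comparison in their standard forms.
Sudakov's minoration gives
\begin{equation}\label{eq:sudakov}
 \eps\log|A'|\le C\,W_0(A')^2\quad\text{for every $\eps$-separated set }A'.
\end{equation}
For a metric space $(T,\rho)$, let $\gamma_2(T,\rho)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\rho(t,T_k)$. The infimum is over subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$.
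We cite three results from Chapters 2--4 of \citet{talagrand}.

\begin{enumerate}
\item[(T1)] \emph{Majorizing measures.} A centred Gaussian process with canonical metric $\rho$ has expected supremum $\asymp\gamma_2(T,\rho)$.

\item[(T2)] \emph{Chaining.} Let $(\xi_t)_{t\in T}$ be a centred process on a finite set, with
\[
 \Pr(|\xi_s-\xi_t|\ge x)\le2\exp(-\min\{x^2/\rho(s,t)^2,x/\beta\})\quad\text{for all }x>0.
\]
Then $\E\max_t\xi_t\le C(\gamma_2(T,\rho)+\beta\log|T|)$.
If $\beta=0$, then $(\E\sup_{s,t}|\xi_s-\xi_t|^2)^{1/2}\le C\gamma_2(T,\rho)$, also for countable $T$.

\item[(T3)] \emph{Trees.} For every finite $T\subset\R^d$, there is a finite rooted tree whose leaves are points of $T$, with the following properties.
Each internal node $\nu$ has a radius $r_\nu>0$ and $N_\nu\ge2$ children.
The leaves below each child lie in a ball of radius $r_\nu$, and the centres of these $N_\nu$ balls have mutual distances in $[16r_\nu,Cr_\nu]$.
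Every path from the root to a leaf satisfies $\sum_\nu\sqrt{r_\nu\log N_\nu}\ge c\,W_0(T)$.
\end{enumerate}
Statement (T3) is the bound on $\gamma_2$ by the size of organized trees \citep[Section 3.1]{talagrand}, applied to the metric $\|x-x'\|^{1/2}$ and combined with (T1).

\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
Write $\kappa_\eps(r)=r^2/(\sqrt{r^2+\eps^2}+\eps)$.
Then $\kappa_\eps$ is non-increasing in $\eps$, the product $\eps\kappa_\eps$ is non-decreasing in $\eps$, and
\[
 \frac{r^2}{r+2\eps}\le\kappa_\eps(r)\le\min\Big\{r,\frac{r^2}{2\eps}\Big\}.
\]
The monotonicity of $\sfL_A$ is clear. The Sudakov--Fernique comparison gives all the other claims except the upper bound in the equivalence.
For that bound, let $A'$ be a maximal $\eps$-separated subset of $A$.
For $a'\in A'$, the variable $\sup_{a\in A\cap\Ball(a',\eps)}(F^\eps_a-F^\eps_{a'})$ has mean at most $\gw_A(\eps)/\sqrt{2\eps}$, and it is subgaussian about its mean with variance proxy $\eps$. Therefore
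\[
 W_\eps(A)\le W_0(A')+\gw_A(\eps)/\sqrt{2\eps}+\sqrt{2\eps\log|A'|},
\]
and \eqref{eq:sudakov} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ellipsoid}}
\begin{proof}
Write $A=A_\mu$. If $v\perp e_1$, $\|v\|\le1$ and $\sum_jv_j^2/\mu_j\le1/2$, then the \emph{lift}
\[
 \bar v=\sqrt{1-\|v\|^2}\,e_1+v
\]
belongs to $A$, because $\mu_1\ge2$. Lifting does not decrease distances, and $\|\bar v-e_1\|^2\le2\|v\|^2$.

(Step 1: Local width)
Let $\bD$ be diagonal with $\bD_{11}=0$ and $\bD_{jj}^2=\min\{\mu_j,\eps^2\}$ for $j\ge2$. Put $\tau=\tr(\bD^2)$.
The lift of $\{\bD y:\|y\|^2\le1/2\}$ lies in $A\cap\Ball(e_1,\eps)$. Conversely, for all $a\in A$,
\begin{equation}\label{eq:localell}
 (A-a)\cap\Ball(0,\eps)\subset\Big\{v:\sum_jv_j^2/\min\{\mu_j,\eps^2\}\le5\Big\}.
\end{equation}
Hence
\begin{equation}\label{eq:localwidth}
 \gw_A(\eps)^2+\eps^2\asymp\tau+\eps^2=\sum_j\min\{\mu_j,\eps^2\}.
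\end{equation}
By Lemma \ref{lem:basic}, it follows that $\sfU_A(\eps)\ge c\,\sfd_2(\eps)$.

(Step 2: Upper bounds)
Let $j_0=\#\{j:\mu_j\ge\eps^2\}$ and $k_0=\lfloor\log_2j_0\rfloor$, and let $\Pi$ be the projection onto the first $j_0$ coordinates.
Put $\beta_k=\min\{\sqrt{\mu_{2^k}},1\}$. By Cauchy condensation,
\[
 S:=\sum_{k=0}^{k_0}(2^k\beta_k)^{2/3}\asymp\sfd_1(\eps)^{2/3},\qquad S\ge1 .
\]

For L\'evy's Brownian motion on $\R^m$, Dudley's bound shows that $M_r=\sup_{\|x\|\le r}F^0_x$ satisfies $\E M_r^2\le Cmr$.
For $\theta>0$ and $r<\|x\|\le2r$, we have $F_x^0-\theta\|x\|^2\le M_{2r}^2/(\theta r^2)$.
Summing over $r=2^ir_0$, $i\ge0$, with $r_0=(m/\theta^2)^{1/3}$ gives
\begin{equation}\label{eq:parabola}
 \E\sup_{x\in\R^m}(F^0_x-\theta\|x\|^2)\le C\sqrt{mr_0}+\frac{Cm}{\theta r_0}\le Cm^{2/3}\theta^{-1/3}.
\end{equation}

Split $\Pi a$ into blocks $a^{(k)}$ with indices in $[2^k,2^{k+1})$, for $0\le k\le k_0$.
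Every $a\in A$ satisfies $\sum_k\|a^{(k)}\|^2/\beta_k^2\le2$.
Since $\|\Pi x\|\le\sum_k\|x^{(k)}\|$, we may compare $F^0$ with a sum of independent L\'evy Brownian motions, one for each block.
Applying \eqref{eq:parabola} with $\theta=\lambda/\beta_k^2$ and $\lambda=S^{3/4}$, we obtain
\[
 W_0(\Pi A)\le2\lambda+C\lambda^{-1/3}S\le C\sqrt{\sfd_1(\eps)} .
\]

As a function of $r^2$, $\kappa_\eps$ is concave and vanishes at zero. Thus $\kappa_\eps(\|x\|)\le\|\Pi x\|+\|x-\Pi x\|^2/(2\eps)$, which gives $W_\eps(A)\le W_0(\Pi A)+\sqrt{\sfd_2(\eps)}$.
Finally, $\|a-\Pi a\|\le\eps$ on $A$, so $\Pi$ at most halves the distances in a $4\eps$-separated subset of $A$. Hence $\sfL_A(4\eps)\le C\sfd_1(\eps)$.

(Step 3: Lower bounds)
For $0\le k\le k_0$, put $t_k=(2^k\beta_k)^{1/3}/\sqrt S$ and $\rho_k=t_k\beta_k/2$. Then
\[
 \sum_kt_k^2=1,\qquad 2^k\rho_k=t_k^4S^{3/2}/2 .
\]
Call $k$ \emph{good} if $t_k^4\ge2^{k-k_0}/100$.
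The good indices carry at least half of $\sum_kt_k^2$. They satisfy $\rho_k\ge\eps/200$, since $S^{3/2}\ge2^{k_0}\eps$.

For each good $k\ge1$, consider the ball of radius $\rho_k$ in the coordinates $(2^{k-1},2^k]$.
By a volume comparison, it contains a $\rho_k/4$-separated set $P_k$ with $|P_k|\ge2^{2^k}$.
The product $P$ of these sets lifts to an $\eps/800$-separated subset of $A$.

Let $T_k\subset P$ be as in the definition of $\gamma_2$.
Since $|T_{k-1}|<|P_k|$, some $v\in P$ differs in its $k$th block from all points of $T_{k-1}$, simultaneously for all good $k\ge1$. By (T1),
\[
 W_0(P)\ge c\sum_{k\ge1\text{ good}}\sqrt{2^k\rho_k}\ge c\,(S^{3/4}/2-1),
\]
where we used $t_0^2S^{3/4}=S^{-1/4}\le1$.
Hence $\sfL_A(\eps/800)\ge c\,\sfd_1(\eps)$. Lemma \ref{lem:basic} then gives $\sfU_A(\eps)\ge\sfU_A(\eps/800)/800\ge c\,\sfd_1(\eps)$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:main}}
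Below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the data, and
\[
 \mathfrak r_n=\E\sup_{a\in A,\,b\in\R}\frac1n\sum_{i=1}^n\sigma_if_{a,b}(Z_i).
\]
By Jensen's inequality, this expectation does not increase if we delete terms according to a rule that depends only on the inputs.

\subsection{Properties of the input distribution}

\begin{lemma}\label{lem:planar}
Suppose that $Z$ is log-concave, or that Assumptions \ref{as:smooth} and \ref{as:pi} hold.
Then the density $p$ of the projection of $Z$ onto any two-dimensional subspace satisfies
\[
 c\,\one\{\|x\|\le c\}\le p(x)\le Ce^{-c\|x\|}.
\]
Under Assumptions \ref{as:smooth} and \ref{as:lsi}, we also have $p(x)\le Ce^{-c\|x\|^2}$.
\end{lemma}

\begin{proof}
In the log-concave case, the lower bound and the exponential tails of the projection are standard \citep[Section 5]{lv}.
Log-concavity gives $p\ge\sqrt{c\,p(x)}$ on $\Ball(x/2,c/2)$, so the tail bound implies the upper bound.

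Under Assumption \ref{as:smooth}, the function $q(x)=p(x)e^{K\|x-x_0\|^2/2}$ is log-convex for every $x_0$, as an integral of log-convex functions.
It is finite almost everywhere, and hence everywhere.
Averaging over the unit disc around $x_0$ gives $p(x_0)\le C\int_{\Ball(x_0,1)}p$. The upper bounds now follow from the tails of linear forms.

Chebyshev's inequality gives $\max p\ge1/(8\pi)$, so $p$ attains its maximum at a point $x_0$ with $\|x_0\|\le C$.
For this $x_0$, we have $\log q(x)\le\log q(x_0)+K\|x-x_0\|^2/2$.
The convex function $\log q$ therefore has subgradient zero at $x_0$. Thus $q\ge q(x_0)$, which gives the lower bound.
\end{proof}

We record some consequences, valid under the conditions of the first part of the lemma.
Integrating over a strip shows that, for $a\in\Sph$, $v\in\R^d$, an interval $I$, and $k\in\{0,2,4\}$,
\begin{equation}\label{eq:strip}
 \E\big[\one\{\ip aZ\in I\}\,|\ip vZ|^k\big]\le C|I|\,\|v\|^k .
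\end{equation}
Next, let $\Psi$ be the distribution function with density proportional to $e^{-c|b|}$, for a small enough $c$. For $a,a'\in\Sph$,
\begin{equation}\label{eq:disagree}
\begin{aligned}
 \Pr(f_{a,b}(Z)\ne f_{a',b'}(Z))&\le C\big(\|a-a'\|+|\Psi(b)-\Psi(b')|\big),\\
 \Pr(f_{a,0}(Z)\ne f_{a',0}(Z))&\ge c\,\|a-a'\|.
\end{aligned}
\end{equation}
Indeed, for $b=b'$, disagreement forces $|\ip ax+b|\le\|a-a'\|\|x\|$ in a plane containing $a$ and $a'$.
This set meets $\{k-1\le\|x\|<k\}$ in area at most $4k^2\|a-a'\|$, and we sum over $k$.
A change of bias is controlled by the one-dimensional density.
For the lower bound, integrate over the double wedge between the two boundaries.

Since $\one\{Y\ne f\}=(1-Yf)/2$ and the $\sigma_iY_i$ are again uniform signs, symmetrization and desymmetrization give
\[
 \E\Delta_n\le2\mathfrak r_n+n^{-1/2},\qquad \mathfrak r_n\le4\E\Delta_n+n^{-1/2}.
\]
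The losses of $f_{a,0}$ and of the constant classifier $-1$ (the limit $b\to-\infty$) differ by $-Y\one\{\ip aZ\ge0\}$.
This bounded variable has variance at least $c$, so $\E\Delta_n\ge cn^{-1/2}$. Altogether,
\begin{equation}\label{eq:symm}
 \E\Delta_n(A)\asymp\mathfrak r_n+n^{-1/2}.
\end{equation}

\begin{lemma}[linear processes on a slab]\label{lem:slab}
Suppose that Assumptions \ref{as:smooth} and \ref{as:lsi} hold.
Let $a\in\Sph$ and $0\in T\subset\Ball(0,\eps)$, let $I$ be an interval, and put $\chi_i=\one\{\ip a{Z_i}\in I\}$. Then
\begin{align}
 \E\sup_{v\in T}\sum_i\sigma_i\chi_i\ip v{Z_i}&\le C\sqrt{n|I|}\,\gw(T),\label{eq:slab1}\\
 \E\sup_{v\in T}\sum_i\chi_i\ip v{Z_i}^2&\le C\big(\gw(T)^2+n|I|\eps^2\big).\label{eq:slab2}
\end{align}
If $I=[-s,s]$ with $1/n\le s\le1$, the left-hand side of \eqref{eq:slab1} is at least $c\sqrt{ns}\,(\gw(T)-\eps)$.
\end{lemma}

\begin{proof}
(Step 1: Upper bounds)
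Let $q=\min\{1,C|I|\}\ge\E\chi_i$.
The vector $\sigma_i\chi_iZ_i$ has the law of $\zeta_iZ_i'$, where $\zeta_i$ is Bernoulli with mean $q$, and $Z_i'$ is symmetric and independent of $\zeta_i$.
For a unit vector $u$ and $t>0$, Lemma \ref{lem:planar} gives
\[
 \Pr(|\ip u{Z_i'}|>t)=q^{-1}\Pr(\chi_i=1,\ |\ip u{Z_i}|>t)\le Ce^{-ct^2}.
\]
Condition on $m=\sum_i\zeta_i$, whose mean is at most $Cn|I|$.
The process $\sum_{i\le m}\ip v{Z_i'}$ is subgaussian for the metric $C\sqrt m\|v-v'\|$.
The process $\sum_{i\le m}y_i\ip v{Z_i'}$, indexed by $v\in T$ and unit vectors $y\in\R^m$, is subgaussian for the metric $C(\|v-v'\|+\eps\|y-y'\|)$.
Now (T1) and (T2) give \eqref{eq:slab1} and \eqref{eq:slab2}.

(Step 2: Convex comparison)
Let $V$ be an integrable random vector whose density is as in Assumption \ref{as:smooth}. We claim that, for every convex Lipschitz function $\varphi$,
\begin{equation}\label{eq:cx}
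 \E\varphi(V)\ge\E\varphi(\E V+K^{-1/2}G).
\end{equation}
We may assume $\E V=0$ and $K=1$. The density $\varrho$ of $V$ with respect to the law of $G$ is then convex.
The inequality of \citet{hu} states that square-integrable convex functions satisfy
\[
 \mathrm{Cov}(\varphi(G),\varrho(G))\ge\ip{\E[G\varphi(G)]}{\E[G\varrho(G)]}.
\]
It extends to our $\varrho$ by increasing approximation with non-negative convex Lipschitz functions.
Since $\E[G\varrho(G)]=\E V=0$, we obtain \eqref{eq:cx}.

(Step 3: Lower bound)
Condition on all $\sigma_i$ and $\ip a{Z_i}$.
The projections of the $Z_i$ onto $a^\perp$ are independent, and their conditional densities are as in Assumption \ref{as:smooth}.
By \eqref{eq:cx}, we may replace each of them by its conditional mean plus $K^{-1/2}G_i$, where the $G_i$ are independent standard Gaussian vectors in $a^\perp$.
The vectors $\sigma_iG_i$ are independent of the signs, so Jensen's inequality in the signs removes all the other terms.
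This leaves the lower bound $K^{-1/2}\,\E(\sum_i\chi_i)^{1/2}\,\gw(\Pi_{a^\perp}T)$.
Finally, $\gw(\Pi_{a^\perp}T)\ge\gw(T)-\eps$, and $\E\chi_i\ge cs$ by Lemma \ref{lem:planar}.
\end{proof}

\subsection{Proofs of the upper bounds in Theorems \ref{thm:uniform} and \ref{thm:minimax}}
\begin{proof}
(Step 1: A finite net)
Let $\eps\in(0,1]$ satisfy $\sfL_A(\eps)\le Cn\eps^2$, and let $A'$ be a maximal $\eps$-separated subset of $A$.
Divide $\R$ into $\lceil1/\eps\rceil$ intervals $J$ of equal $\Psi$-measure, and choose $b_J\in J$.
Put $\calF=\{f_{a',b_J}\}_{a'\in A',J}$.
By \eqref{eq:sudakov}, the logarithm of the number of pairs $(a',J)$ is at most $Cn\eps$.

By \eqref{eq:disagree}, the $L^2$ metric on $\calF$ is dominated, up to a constant, by that of $F^0_{a'}$ plus an independent Brownian motion at time $\Psi(b_J)$.
Bernstein's inequality, (T1) and (T2) yield
\begin{equation}\label{eq:net}
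 \E\max_{f\in\calF}\frac1n\sum_i\sigma_if(Z_i)\le C\Big(\frac{W_0(A')+1}{\sqrt n}+\frac{\log|\calF|}n\Big)\le C\eps .
\end{equation}
Symmetrization gives $\E\max_{\calF}|\Risk-\Risk_n|\le C\eps$.
By \eqref{eq:disagree}, every $f_{a,b}$ has risk within $C\eps$ of the risk of a member of $\calF$.
Thus empirical risk minimization over $\calF$ has expected excess risk at most $C\eps$. This proves Theorem \ref{thm:minimax}-(i).

(Step 2: A slab estimate)
Now suppose that $\sfU_A(\eps)\le n\eps^2$. By Lemma \ref{lem:basic}, Step 1 applies and $\gw_A(\eps)^2\le Cn\eps^3$.
Fix $a'\in A'$, and put $T=(A-a')\cap\Ball(0,\eps)$. For every interval $I$,
\begin{equation}\label{eq:slabcond}
 \E\sup_{v\in T}\sum_i\sigma_i\one\{\ip{a'}{Z_i}\in I\}\ip v{Z_i}\le C\sqrt{n|I|}\sqrt{n\eps^3}.
\end{equation}
In case (i) of Theorem \ref{thm:uniform}, this follows from \eqref{eq:slab1}.
In case (ii), the Cauchy--Schwarz inequality with \eqref{eq:localell} and \eqref{eq:strip} bounds the left-hand side by $C(n|I|\sum_j\min\{\mu_j,\eps^2\})^{1/2}$, and we apply \eqref{eq:localwidth}.

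(Step 3: Counting sign changes)
Fix also $J$, and let $t(z)$ be the distance from $-\ip{a'}z$ to $J$.
If $v\in T$, $b\in J$ and $f_{a'+v,b}(z)\ne f_{a',b_J}(z)$, then $t(z)\le|\ip vz|$.
The number of such disagreements on the sample is therefore at most
\[
 M_{a',J}=\sup_{v\in T}\sum_i\one\{t(Z_i)\le|\ip v{Z_i}|\}.
\]
The inputs with $t(Z_i)\le\eps$ contribute at most $Cn\eps$ in expectation.

For $j\ge1$, the shell $S_j=\{2^{j-1}\eps<t\le2^j\eps\}$ consists of at most two slabs of width $2^{j-1}\eps$.
On $S_j$, we bound the indicator by
\[
 \min\{1,\ip vz^2/(2^{j-1}\eps)^2\}.
\]
By \eqref{eq:strip}, the expectation of this function over $S_j$ is at most $C2^{-j}\eps$.
It is a $C(2^j\eps)^{-1}$-Lipschitz function of $\ip vz$.
By symmetrization, contraction and \eqref{eq:slabcond}, the contribution of $S_j$ to $\E M_{a',J}$ is at most
\[
 C2^{-j}n\eps+C(2^j\eps)^{-1}\sqrt{n2^j\eps}\sqrt{n\eps^3}\le C2^{-j/2}n\eps .
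\]
Summing over $j$ gives $\E M_{a',J}\le Cn\eps$.

A supremum $M$ of sums of independent $[0,1]$-valued terms is self-bounding, so $\log\E e^{M}\le(e-1)\E M$ \citep[Theorem 6.12]{blm}.
Together with the bound on the number of pairs, this yields $\E\max_{a',J}M_{a',J}\le Cn\eps$.
Combining it with \eqref{eq:net}, we obtain $\mathfrak r_n\le C\eps$. Hence \eqref{eq:symm} gives $\E\Delta_n(A)\le Cu_n(A)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:uniform}}
\begin{proof}
Put $\eps=C_1(\mathfrak r_n+n^{-1/2})$, where $C_1\ge1$ is chosen in Step 1.
By \eqref{eq:symm}, it suffices to prove $u_n(A)\le C\eps$.
Since $u_n(A)\le1$, we may assume that $\eps$ is smaller than any given constant.
By Lemma \ref{lem:basic}, it is enough to show that
\begin{equation}\label{eq:goal}
 \sfL_A(\eps)\le Cn\eps^2\qquad\text{and}\qquad\gw_A(\eps)^2\le Cn\eps^3 .
\end{equation}

(Step 1: Separated sets)
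For every $\vartheta>0$, there is $C_\vartheta$ such that all $S\subset\{\pm1\}^n$ satisfy
\begin{equation}\label{eq:gb}
 \gw(S)\le C_\vartheta\,\E\max_{x\in S}\ip\sigma x+\vartheta\log|S| .
\end{equation}
To see this, split each Gaussian coordinate $g$ into $g\one\{|g|\le M\}$ and $g\one\{|g|>M\}$.
The first part contributes at most $M\,\E\max_x\ip\sigma x$, by contraction.
The subexponential norm $\lambda_M$ of the second part tends to zero as $M\to\infty$.
By Bernstein's inequality, (T1) and (T2), that part contributes at most $C\lambda_M(\gw(S)+\log|S|)$. Taking $M$ large proves \eqref{eq:gb}.

Let $A'\subset A$ be $\eps$-separated with $\log|A'|\le c_0n\eps$, where $c_0$ is small.
By \eqref{eq:disagree}, Chernoff's bound and a union bound, the following event has probability at least $1/2$: for all $a,a'\in A'$, the classifiers $f_{a,0}$ and $f_{a',0}$ disagree on at least $cn\|a-a'\|$ sample points.
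On this event, the set $S$ of their sign vectors has $\gw(S)\ge c\sqrt n\,W_0(A')$.
After renaming the constants in \eqref{eq:gb}, we get, for every $\vartheta>0$,
\begin{equation}\label{eq:global}
 \sqrt n\,W_0(A')\le C_\vartheta n\mathfrak r_n+\vartheta n\eps .
\end{equation}

Suppose that $A$ has an $\eps$-separated subset with more than $e^{c_0n\eps}$ points, and select $\lfloor e^{c_0n\eps}\rfloor$ of them.
Since $n\eps\ge C_1$ is large, \eqref{eq:sudakov} bounds the left-hand side of \eqref{eq:global} below by $c_1n\eps$.
This is impossible for $\vartheta=c_1/2$ and $C_1>2C_\vartheta/c_1$.
Hence \eqref{eq:global} holds for all $\eps$-separated subsets, which proves the first bound in \eqref{eq:goal}.

(Step 2: Local width in case (i))
Fix $a\in A$, and put $T=(A-a)\cap\Ball(0,\eps)$ and $\omega=\gw(T)$.
As $n\eps\ge1$, we may assume $\omega\ge2\eps$.
For $s\in[\eps,1]$, put $\chi_i=\one\{|\ip a{Z_i}|\le s\}$. Lemma \ref{lem:slab} gives
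\[
 Q:=\E\sup_{v\in T}\sum_i\sigma_i\chi_i\ip{a+v}{Z_i}\ge c\sqrt{ns}\,\omega .
\]
On the other hand, for all $x\in\R$ and $M>0$,
\[
 \Big|x-\frac12\int_{-M}^M\sgn(x+b)\,\mathrm db\Big|=(|x|-M)_+\le\frac{x^2}M .
\]
Apply this with $x=\ip{a+v}{Z_i}$. Using $\mathfrak r_n\le\eps$ and \eqref{eq:slab2}, we get $Q\le Mn\eps+C(\omega^2+ns^3)/M$.
Optimizing over $M$ gives
\[
 ns\,\omega^2\le C_2n\eps(\omega^2+ns^3),
\]
where $C_2\ge1$ does not depend on $s$. The choice $s=2C_2\eps$ yields $\omega^2\le ns^3\le Cn\eps^3$.

(Step 3: Local width in case (ii))
Let $\bD$ and $\tau$ be as in the proof of Proposition \ref{prop:ellipsoid}. By \eqref{eq:localwidth}, we must show that $\tau\le Cn\eps^3$.
Let $\Lambda$ be a large constant and $s=\Lambda\eps\le1$. Suppose for contradiction that $\tau\ge\Lambda^4ns^3$.

Given $|\ip{e_1}Z|\le s$, every other coordinate of $Z$ has second moment at least $c$ and fourth moment at most $C$, by Lemma \ref{lem:planar}.
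Put $\xi_i=\bD Z_i$. The Paley--Zygmund inequality provides $c_2>0$, independent of $\Lambda$, such that
\[
 \chi_i=\one\{|\ip{e_1}{Z_i}|\le s,\ \|\xi_i\|^2\ge c_2\tau\}\quad\text{has mean }p\ge c_2s .
\]
Let $V=\sum_i\sigma_i\chi_i\xi_i$ and $N_i=\ip{V-\sigma_i\chi_i\xi_i}{\xi_i}$. By \eqref{eq:strip} and $\|\bD\|_{\mathrm{op}}\le\eps$,
\[
 \E\|V\|^2\le Cns\tau,\qquad\E[\chi_iN_i^2]\le Cns^2\eps^2\tau\le Cs\tau^2/\Lambda^4 .
\]
Also $np\ge c_2\Lambda$. For large $\Lambda$, the Markov and Chernoff inequalities show that, with probability at least $1/2$,
\[
 \|V\|\le\Lambda\sqrt{ns\tau},\qquad \sum_i\chi_i\ge\frac{np}2,\qquad\sum_i\chi_i\one\{|N_i|>c_2\tau/2\}\le\frac{np}8 .
\]
On this event, the lift $\bar v$ of $v=\bD V/(2\Lambda\sqrt{ns\tau})$ belongs to $A_\mu$.
If $\chi_i=1$ and $|N_i|\le c_2\tau/2$, then
\[
 \sigma_i\ip{\bar v}{Z_i}\ge\frac{c_2\tau}{4\Lambda\sqrt{ns\tau}}-s\ge\Big(\frac{c_2\Lambda}4-1\Big)s>0 .
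\]
Hence $\sup_{a,b}\sum_i\sigma_i\chi_if_{a,b}(Z_i)\ge np/4$ on the event.
The supremum is always non-negative, because both constant sign patterns are available.
It follows that $\mathfrak r_n\ge p/8\ge c_2\Lambda\eps/8>\eps$, a contradiction.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:minimax}}
We first show that every finite set supports a subgaussian distribution of nearly full entropy. Let $H$ denote Shannon entropy.

\begin{lemma}\label{lem:select}
Let $x_1,\dots,x_N\in\R^d$, $N\ge2$, have diameter at most $\rho$, and put $h=\log N$.
There is a probability vector $\pi$ with $H(\pi)\ge9h/10$ whose mean $m=\sum_i\pi_ix_i$ satisfies
\[
 \sum_i\pi_ie^{\ip t{x_i-m}}\le\exp(3\rho^2\|t\|^2/h)\quad\text{for all }t\in\R^d .
\]
\end{lemma}

\begin{proof}
Translate so that $x_1=0$, and put $\lambda=h/(10\rho^2)$.
Let $\pi$ maximize $\Phi(\pi)=H(\pi)+\lambda\|\sum_i\pi_ix_i\|^2$.
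Comparison with the uniform distribution gives $H(\pi)\ge h-\lambda\rho^2=9h/10$.

Entropy has infinite inward slope at the boundary of the simplex, so the maximizer is interior.
Hence $\log\pi_i-2\lambda\ip m{x_i}$ does not depend on $i$.
For any $\pi'$ with mean $m'$, substituting this identity gives
\[
 0\le\Phi(\pi)-\Phi(\pi')=\mathrm{KL}(\pi'\|\pi)-\lambda\|m'-m\|^2 .
\]
By the Gibbs variational principle,
\[
 \log\sum_i\pi_ie^{\ip t{x_i-m}}=\sup_{\pi'}\{\ip t{m'-m}-\mathrm{KL}(\pi'\|\pi)\}\le\frac{\|t\|^2}{4\lambda}.\qedhere
\]
\end{proof}

Next we fix the shape of the signals. With $g\sim\mathcal N(0,1)$, put
\[
 \psi(t)=\sgn(t)-2\,\E\sgn\big(t/2+\sqrt3\,g/2\big).
\]
This function is odd away from zero, $|\psi|\le1$, and $\E[g\psi(g)]=0$.
Its Hermite expansion therefore starts at degree three.
If $g,g'$ are jointly standard Gaussian with correlation $q\in[0,1]$, then
\begin{align}
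 \big\|\E[\psi(g)\mid g']\big\|_{L^2}&\le q^3,\label{eq:psi1}\\
 \E[\psi(g)\sgn(g')]&=\frac2\pi\Big(\arcsin q-2\arcsin\frac q2\Big)\ge\frac{q^3}{4\pi}.\label{eq:psi2}
\end{align}
The identity is Sheppard's formula, and the last inequality follows from the power series of $\arcsin$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}-(ii)]
Inner products and norms of functions are taken in $L^2(\mathcal N(0,I_d))$.
Put $\eps=l_n(A)/2$, so that $\sfL_A(\eps)>n\eps^2$.

The two-point bound, applied to labels that are independent of $Z$ and have mean $\pm1/(2\sqrt n)$, gives $\calM_n(A)\ge cn^{-1/2}$.
We may therefore assume that $n\eps^2\ge C_0$, where the absolute constant $C_0$ is chosen last.
Then there is an $\eps$-separated set $A'\subset A$ with $W_0(A')\ge\sqrt n\,\eps/2$.

(Step 1: Selecting scales)
Apply (T3) to $A'$, and write $h_\nu=\log N_\nu$.
Leaves below different children of $\nu$ are at distance between $14r_\nu$ and $Cr_\nu$.
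Hence $c\eps\le r_\nu\le1/7$, and $r_{\nu'}\le r_\nu/7$ for every internal child $\nu'$ of $\nu$.

Fix a large absolute constant $h_0\ge5$.
Proceeding down from the root, call an internal node \emph{active} if $h_\nu\ge h_0$ and $h_\nu$ is at least twice the value at its last active ancestor, if it has one.
Along a given path, let $r_k$ and $h_k$ be the values at the $k$th active node, so that $h_{k+1}\ge2h_k$.

The radii decrease geometrically.
Thus the inactive nodes that directly follow the $k$th active node contribute at most $C\sqrt{r_kh_k}$ to the sum in (T3), and those before the first active node contribute at most $C\sqrt{h_0}$.
For large $C_0$, every path therefore satisfies
\[
 \sum_k\sqrt{r_kh_k}\ge\Gamma:=c_3\sqrt n\,\eps
\]
with an absolute constant $c_3>0$.
Define $\omega_k=\min\{\sqrt{r_kh_k},\ \Gamma-\sum_{j<k}\omega_j\}$.
This weight is determined by the $k$th active node, and $\sum_k\omega_k=\Gamma$ on every path.

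(Step 2: A random path)
We define points $m_\nu$ and transition probabilities $\pi_\nu$ from the leaves upwards.
For a leaf, $m_\nu$ is the leaf itself.
For an internal node, apply Lemma \ref{lem:select} to the points $m_{\nu'}$ of its children. Let $\pi_\nu$ be the resulting distribution and $m_\nu$ its mean.
Each $m_{\nu'}$ is a convex combination of the leaves below $\nu'$, so these points have mutual distances in $[14r_\nu,Cr_\nu]$.
Starting at the root, follow the transitions $\pi_\nu$ to a random leaf $a\in A'$.

At the $k$th active node $\nu$, let $\nu'$ be the chosen child and $v_k=m_{\nu'}-m_\nu$.
Let $u_k$ be a unit vector, determined by $\nu$, with $m_\nu\in\R u_k$.
Let $v_k^\perp$ be the projection of $v_k$ onto $u_k^\perp$, and call the step \emph{successful} if $\|v_k^\perp\|\ge4r_k$.

Conditionally on reaching $\nu$, the vector $v_k$ is subgaussian with variance proxy $Cr_k^2/h_k$.
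For large $h_0$, the event $|\ip{v_k}{u_k}|>3r_k$ thus has conditional probability at most $1/4$.
At most one child gives $\|v_k\|<7r_k$.
Its probability $p$ satisfies $9h_k/10\le H(\pi_\nu)\le\log2+(1-p)h_k$, so $p\le1/4$.
Therefore each step is successful with conditional probability at least $1/2$.

(Step 3: The labels)
If the $k$th step is successful, put $y_k=v_k^\perp/\|v_k^\perp\|$ and
\[
 \phi_k(z)=\exp\Big(-\frac{\ip{u_k}z^2}{2r_k^2}\Big)\,\psi(\ip{y_k}z).
\]
Otherwise put $\phi_k=0$. The exponential factor has norm at most $\sqrt{r_k}$, and so does $\phi_k$.
For a small absolute constant $\theta>0$, define
\[
 \eta=\frac\theta{\sqrt n}\sum_k\frac{\omega_k}{r_k}\phi_k .
\]
Since $r_k\ge c\eps$, we have $|\eta|\le C\theta\Gamma/(\sqrt n\,\eps)\le1$.
Given the path, generate the labels by $\Pr(Y=\pm1\mid Z)=(1\pm\eta(Z))/2$.
Every classifier then has risk $\Risk(f)=(1-\ip\eta f)/2$.

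(Step 4: The gain of the planted classifier)
Consider a successful step, with $\nu$ and $\nu'$ as above.
The exponential factor in $\phi_k$ turns $\mathcal N(0,I_d)$ into $\tilde r_k$ times the law of a centred Gaussian vector $Z'$, where $\tilde r_k=r_k/\sqrt{1+r_k^2}$.
This vector has variance $\tilde r_k^2$ along $u_k$ and identity covariance on $u_k^\perp$.

We have $m_\nu\in\R u_k$, $\|a-m_{\nu'}\|\le2r_k$ and $\|a-m_\nu\|\le Cr_k$. Therefore
\[
 \ip a{y_k}=\|v_k^\perp\|+\ip{a-m_{\nu'}}{y_k}\ge2r_k,\qquad
 \mathrm{Var}\ip a{Z'}\le r_k^2+\|a-m_\nu\|^2\le Cr_k^2 .
\]
The correlation of $\ip a{Z'}$ and $\ip{y_k}{Z'}$ is thus at least $c$, and \eqref{eq:psi2} gives $\ip{\phi_k}{f_{a,0}}\ge cr_k$.
Since $\omega_k$ is fixed before the $k$th step is taken, averaging over the path yields
\begin{equation}\label{eq:oracle}
 \E\ip\eta{f_{a,0}}\ge\frac{c\theta}{\sqrt n}\,\E\sum_k\omega_k\one\{\text{step $k$ is successful}\}\ge\frac{c\theta\Gamma}{2\sqrt n}=c_4\theta\eps .
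\end{equation}

(Step 5: Two independent signals)
From now on, primes refer to an independent copy of the path. Put $Q=n|\ip\eta{\eta'}|$.
We claim that $\E e^{2Q}\le4$ for small $\theta$.

Suppose that step $k$ of the first path and step $j$ of the second are successful.
Let $E_{kj}$ be the projection of $\mathrm{span}(u_j',y_j')$ onto $u_k^\perp$, and put $q_{kj}=\|\Pi_{E_{kj}}y_k\|$.
If either step is unsuccessful, put $q_{kj}=0$.

The function $\phi_j'(Z)$ depends only on $\ip{u_k}Z$ and $\Pi_{E_{kj}}Z$, which are independent.
Given these two, the conditional expectation of $\psi(\ip{y_k}Z)$ depends only on $\Pi_{E_{kj}}Z$, and its norm is at most $q_{kj}^3$ by \eqref{eq:psi1}.
The Cauchy--Schwarz inequality therefore gives
\[
 |\ip{\phi_k}{\phi_j'}|\le\sqrt{r_kr_j'}\;q_{kj}^3 .
\]
We use this bound when $h_j'\le h_k$, and the same bound with the paths exchanged otherwise.
As $\omega_k\le\sqrt{r_kh_k}$, we obtain $Q\le S+S'$, where
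\[
 S=\sum_kS_k,\qquad S_k=\theta^2h_k\sum_{j:\,h_j'\le h_k}\sqrt{h_j'/h_k}\;q_{kj}^3,
\]
and $S'$ is defined with the paths exchanged.
By the Cauchy--Schwarz inequality, $\E e^{2Q}\le\E e^{4S}$.

Let $\Pr_k$ and $\E_k$ denote conditioning on the whole second path and on the first path up to its $k$th active node.
Under this conditioning, the subspaces $E_{kj}$ are fixed and have dimension at most two, and
\[
 q_{kj}\le\min\{1,\|\Pi_{E_{kj}}v_k\|/(4r_k)\}.
\]
Step 2 gives $\Pr_k(q_{kj}>t)\le4e^{-ch_kt^2}$. Hence, for small $\theta$,
\[
 \E_ke^{16\theta^2h_kq_{kj}^3}\le1+16\theta^2h_k\,\E_k\big[q_{kj}^3e^{16\theta^2h_kq_{kj}^2}\big]\le1+C\theta^2h_k^{-1/2}.
\]
The weights $\sqrt{h_j'/h_k}$ in $S_k$ sum to less than $4$, because $h_{j+1}'\ge2h_j'$.
By convexity of the exponential and $h_k\ge2^k$, it follows that $\E_ke^{4S_k}\le1+C\theta^22^{-k/2}$.
Set $S_k=0$ when there is no $k$th active node. Iterating the conditional bound gives $\E e^{4S}\le e^{C\theta^2}\le4$, as claimed.

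(Step 6: The gain of any learner)
Let $\E_0$ refer to data whose labels are uniform and independent of the inputs.
The likelihood ratio of the data generated from $\eta$ is $L_\eta=\prod_i(1+Y_i\eta(Z_i))$, and $\E_0[L_\eta L_{\eta'}]=(1+\ip\eta{\eta'})^n$.
Every classifier has norm one. Hence every learner $\hat f$ satisfies
\begin{align*}
 \E\ip\eta{\hat f}=\E_0\ip{\E_\eta[L_\eta\eta]}{\hat f}
 &\le\big(\E_0\|\E_\eta[L_\eta\eta]\|^2\big)^{1/2}\\
 &=\big(\E[\ip\eta{\eta'}(1+\ip\eta{\eta'})^n]\big)^{1/2}
 \le\Big(\frac{\E[Qe^Q]}n\Big)^{1/2}\le\frac2{\sqrt n}.
\end{align*}
Choose $C_0$ so large that $2/\sqrt n\le c_4\theta\eps/2$.
By \eqref{eq:oracle}, the excess risk of $\hat f$, averaged over the path, is at least $c_4\theta\eps/4$.
Therefore $\calM_n(A)\ge c\,l_n(A)$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:appl}}
\begin{proof}[Proof of Corollary \ref{cor:cube}]
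We have $\gw(A_\mu)^2\le\sum_j\mu_j=\mu_1d^\ast$, so Lemma \ref{lem:basic} gives $u_n(A_\mu)\le C(\mu_1d^\ast/n)^{1/3}$.
For $\eps\le1$, Lemma \ref{lem:basic} and \eqref{eq:localwidth} give
\[
 \sfU_{A_\mu}(\eps)\ge\sfU_{A_\mu}(1)\ge c\sum_j\min\{\mu_j,1\}\ge c\,d^\ast .
\]
The bounds on $\E\Delta_n(A_\mu)$ now follow from Theorem \ref{thm:uniform}-(ii).

For each $k\ge1$, apply the upper bound with $R_k^2=2^k/\|\Sigma\|_{\mathrm{op}}$, together with McDiarmid's inequality at level $2^{-k}\delta$.
The additional term $\sqrt{k/n}$ is at most $C(2^kd^\ast/n)^{1/3}$.
Every $\bw\ne0$ satisfies $R_k^2/2\le\|\bw\|^2/\ip\bw{\Sigma\bw}\le R_k^2$ for some $k$, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
The number of eigenvalues with $\mu_j\ge\eps^2$ is $j_0\asymp\min\{d,\eps^{-2/\gamma}\}$.
Since $d\ge n$, we have $j_0\asymp\eps^{-2/\gamma}$ whenever $\eps$ has the order of the stated rate.
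For such $\eps$, the quantity $\sfd_1(\eps)\asymp(\sum_{j\le j_0}j^{-(\gamma+1)/3})^{3/2}$ has order $1$, $\log^{3/2}(2/\eps)$ and $\eps^{1-2/\gamma}$ in the three respective cases.
If $\gamma>1$, then $\sfd_2(\eps)\le C_\gamma\eps^{1-2/\gamma}$, which does not exceed these orders.
If $\gamma\le1$, then $d^\ast\to\infty$ as $d\to\infty$.
We conclude by Proposition \ref{prop:ellipsoid}, Theorems \ref{thm:uniform} and \ref{thm:minimax}, and Corollary \ref{cor:cube}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tess}]
The indicator in the statement equals $|f_{a,0}(Z_i)-f_{a',0}(Z_i)|/2$ and has mean $\arccos\ip a{a'}/\pi$.
By symmetrization and contraction, the expected supremum is at most $C\mathfrak r_n\le Cu_n(A)$.
By Lemma \ref{lem:basic} and the assumption on $n$, this is at most $\eps/2$.
McDiarmid's inequality gives the result.
\end{proof}

\end{document}
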